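# Skeleton Grid Point Approximation: How Many Cached Values Must a Nonparametric Prediction Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid point approximation (GPA) caches a kernel regression fit on a grid and answers a query with $p$ covariates from $p+1$ cached values. We ask what is possible when the cache holds $G$ numbers and each prediction is a linear combination of only $q\le p$ of them. For $N$ observations and mean functions with bounded second derivatives, we prove that the minimax root mean integrated squared error has the exact order
$$N^{-2/(p+4)}+G^{-\gamma_q/p},\qquad \gamma_q=2\Big\{1-\tbinom pq\Big/\tbinom{2p}q\Big\}.$$
One look-up gives $\gamma_1=1$, and full linear interpolation gives the exponent $2$. Three look-ups already give at least $7/4$ in every dimension. The upper bound is attained by an explicit rule on a union of anisotropic grids, and the resulting kernel estimator can have the same limit distribution as the global one. The lower bound allows arbitrary statistics in the cache. We also determine, for every Hölder smoothness above one, how many look-ups are needed to keep the cache at its minimal order. Finally, we prove that multipartite tables are rate optimal among methods that use only look-ups and additions.

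## 1 Introduction

Nonparametric regression lets the data determine the shape of the mean function. This flexibility is paid for at prediction time, since a kernel estimator returns to the training sample for every query. If the sample is spread over many machines, each query also triggers a round of communication. A standard remedy is to evaluate the fit once on a grid and interpolate afterwards. Binned and interpolated kernel estimators are studied by Jones (1989), Fan and Marron (1994) and Kogure (1998). Tsyawo (2026) gives a condition on the grid under which interpolation preserves uniform inference.

Two works are closest to ours. The first is Turner et al. (2021), who interpolate a minimax density estimator by piecewise polynomials of degree $\nu$. They retain the minimax rate while reading $\binom{p+\nu}{p}$ stored values per query. The second is Gao et al. (2024), who introduce GPA for distributed regression. They compute the global Nadaraya–Watson (NW) estimator exactly at the grid points, however the data are allocated, and cache the results on the central machine. A query reads $\nu+1$ values in their univariate method and $p+1$ values in their multivariate method. With a fine enough grid, both methods inherit the limit distribution of the global estimator.

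Both works study how many values should be *stored*, and let the interpolation formula decide how many are *read*. Yet the second cost is the one paid at every query. It is the reason for replacing multilinear interpolation, with $2^p$ look-ups, by simplex interpolation, with $p+1$ (Gupta et al., 2016). At first sight $p+1$ cannot be reduced, because fewer grid points cannot reproduce a linear function at a generic location. This raises two questions. Can fewer than $p+1$ look-ups improve on the order of the nearest grid point rule? If so, what is the best order, and does it help to cache something other than function values?

Other fields offer related tools. For shift-invariant spaces, approximation order is governed by the conditions of Strang and Fix (1973), and generators of minimal support are known (Blu et al., 2001). That theory does not cover an arbitrary cache. In computer arithmetic, bipartite and multipartite tables save memory by sharing a slope among neighbouring cells (Das Sarma and Matula, 1995; Muller, 1999; de Dinechin and Tisserand, 2005). Our construction borrows this idea. In complexity theory, our predictors are approximate versions of static linear data structures (Dvir et al., 2019). The main lower bound technique there is cell sampling (Siegel, 2004; Panigrahy et al., 2010), and sunflowers have also been used (Gál and Miltersen, 2007). Our lower bound combines cell sampling with the decomposition of a set family into spread parts (Alweiss et al., 2021; Kupavskii and Zakharov, 2024). The new step is to run this decomposition through all spatial scales and extract geometric information from each.

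Our contributions are the following. First, we propose a skeleton GPA (SGPA) method that reads any prescribed number $q\le p$ of grid values. Second, we prove that no cache achieves a better order with $q$ look-ups. The two bounds match up to constants for every $p$, every $q$ and every smoothness $1<\beta\le2$. Third, we show that the look-up counts of Turner et al. (2021) and Gao et al. (2024) are exact thresholds: one look-up fewer forces a polynomially larger cache. Last, we give a matching lower bound for multipartite tables. We are not aware of earlier results of these kinds.

Section 2 presents the method and its optimality. Section 3 treats two extensions, Section 4 tabulates the exponents, and Section 5 lists open problems. Proofs are collected in the appendices.

## 2 The Main Methodology

### 2.1 Model and Notations

We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
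$$Y=\mu(X)+\varepsilon .$$
Here $X$ has density $f$ on $[0,1]^p$, and $\varepsilon$ is independent of $X$ with mean $0$ and variance $\sigma^2>0$. For $\beta>1$ put $\nu=\lceil\beta\rceil-1$. The Hölder class $\mathcal H^\beta$ consists of the functions on $\mathbb R^p$ whose partial derivatives of orders $0,\dots,\nu$ are bounded by $L$, and whose $\nu$-th order derivatives are $(\beta-\nu)$-Hölder with constant $L$.

We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$ and $|\cdot|_\infty$ for the maximum norm of a vector. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $p,q,\beta,L,f,\sigma$ and the kernel. They never depend on $N$ or $G$.

A *cached predictor* of size $G$ with $q$ look-ups has the form
$$x\mapsto w(x)^\top\hat\theta=\sum_{j=1}^G w_j(x)\hat\theta_j,\qquad S(x)=\{j:w_j(x)\ne0\},\quad |S(x)|\le q. \tag{1}$$
The cache $\hat\theta\in\mathbb R^G$ is an arbitrary statistic, and $w$ is an arbitrary nonrandom Borel map. We assume no locality, continuity or boundedness. The cache may thus hold fitted values, derivatives, or coefficients in any basis. Some restriction on the read-out is unavoidable, since an unrestricted decoder could recover a whole table from the digits of one real number. The linear form (1) covers all the GPA estimators of Gao et al. (2024). Our target is the minimax risk
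$$\mathcal R_\beta(N,G,q)=\inf_{w,\hat\theta}\ \sup_{\mu\in\mathcal H^\beta}\big(E\|w^\top\hat\theta-\mu\|^2\big)^{1/2}.$$

### 2.2 Two Existing Strategies

Let $\mathcal S_1,\dots,\mathcal S_M$ index the observations on $M$ machines, and let $\mathbf K_h(u)=h^{-p}\prod_{k=1}^pK(u_k/h)$. The global NW estimator is
$$\hat\mu(z)=\frac{\sum_{m}\sum_{i\in\mathcal S_m}\mathbf K_h(X_i-z)Y_i}{\sum_{m}\sum_{i\in\mathcal S_m}\mathbf K_h(X_i-z)}, \tag{2}$$
with $0/0=0$. To cache it at $G$ points, each machine sends $2G$ numbers once. Take a cubic grid of spacing $r\asymp G^{-1/p}$, and let $\beta=2$.

**Strategy 1** returns the value at the nearest grid point. It uses one look-up and has approximation error of order $r$.

**Strategy 2** interpolates linearly on a simplex of grid points containing $x$. It uses $p+1$ look-ups and has approximation error of order $r^2$.

The obvious compromise is to interpolate along $q-1$ coordinates and round the others. Its error is still of order $r$. To gain anything, the grid points that are read must span a flat passing unusually close to $x$.

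### 2.3 Skeleton Grid Point Approximation

Consider first $p=q=2$. Add to the cubic grid a network of horizontal and vertical lines at spacing $R\gg r$, with grid points along each line at spacing $s=r^2/R$. The number of grid points remains $O(r^{-2})$. Let $z_0$ be a cubic grid point next to $x$. Follow the ray from $z_0$ through $x$ until it crosses the network transversally at a distance of order $R$. Let $z_1$ be a grid point next to the crossing. The line through $z_0$ and $z_1$ misses $x$ by $O(rs/R)$, and interpolation along it has curvature error $O(rR)$. Both are $O(r^{5/3})$ when $R=r^{2/3}$.

In general we repeat this step on skeletons of decreasing dimension. Let $1<\beta\le2$, $\alpha=\beta-1$, $1\le q\le p$ and $0<r\le1$. For $0\le i\le q$ define
$$\pi_i=\prod_{l=i}^{q-1}\frac{\alpha(p-l)}{p+\alpha(p-l)},\qquad R_i=r^{1-\pi_i},\qquad \gamma_q=\beta(1-\pi_0). \tag{3}$$
Thus $r\le R_0\le\dots\le R_q=1$. For $\beta=2$, the exponent $\gamma_q$ is the one in the abstract.

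Put $\mathcal G_0=r\mathbb Z^p$. For $1\le i<q$, define $s_i$ by $R_i^is_i^{p-i}=r^p$. Let $\mathcal G_i$ be the set of points with some $i$ coordinates in $R_i\mathbb Z$ and the other $p-i$ coordinates in $s_i\mathbb Z$. This is a fine grid on the $(p-i)$-dimensional skeleton of a coarse one. Unions of anisotropic grids are familiar from sparse grids (Bungartz and Griebel, 2004), and successive projection onto skeletons from Federer and Fleming (1960).

Given $x$, round it down to $z_0\in\mathcal G_0$ and set $e_1=x-z_0$. Then carry out three steps for $i=1,\dots,q-1$.

1. **Pivot.** Among the coordinates other than $k_1,\dots,k_{i-1}$, let $k_i$ be the first at which $e_i$ is largest in absolute value. Let $t_i$ be that entry, and put $u_i=e_i/t_i$. If $t_i=0$, let $u_i$ be the $k_i$-th unit vector.
2. **Move to the skeleton.** Using the vectors $b_l$ from earlier rounds, choose $c_{i1},\dots,c_{i,i-1}\in[0,R_i)$ and $c_{ii}\in[R_i,2R_i)$, in this order, so that
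$$y_i=z_0+\sum_{l<i}c_{il}b_l+c_{ii}u_i$$
has its coordinates $k_1,\dots,k_i$ in $R_i\mathbb Z$.
3. **Round.** Round the other coordinates of $y_i$ down to $s_i\mathbb Z$, which gives $z_i\in\mathcal G_i$. Set $b_i=u_i+(z_i-y_i)/c_{ii}$ and $e_{i+1}=e_i-t_ib_i$.

Finally, solve the triangular system $\sum_{i=l}^{q-1}a_ic_{il}=t_l$ for $1\le l<q$, and put $a_0=1-\sum_{i\ge1}a_i$. The SGPA estimator is
$$\hat\mu_{\rm SGPA}(x)=\sum_{i=0}^{q-1}a_i\hat\mu(z_i).$$
Finding the points and weights takes $O(pq^2)$ arithmetic operations and involves no search.

**Theorem 1.** *Let $1<\beta\le2$, $1\le q\le p$ and $0<r\le1$. As $x$ ranges over $[0,1]^p$, the rule uses at most $Cr^{-p}$ distinct grid points. For $1\le i<q$ we have $|z_i-x|_\infty\le CR_i$ and $|a_i|\le Cr^{\pi_1}$. Moreover,*
$$\sup_{\mu\in\mathcal H^\beta}\ \sup_{x\in[0,1]^p}\Big|\sum_{i=0}^{q-1}a_i\mu(z_i)-\mu(x)\Big|\le Cr^{\gamma_q}.$$

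Appendix A.1 contains the proof. The distant grid points receive vanishing weights, so they correct the approximation error while adding little noise. To make this precise, we use the conditions of Gao et al. (2024, Theorem 4).

- **(C1)** (Smoothness) The functions $f$ and $\mu$ are twice continuously differentiable on $(0,1)^p$.
- **(C2)** (Kernel) The function $K$ is a continuous symmetric density supported on $[-1,1]$.
- **(C3)** (Bandwidth) The bandwidth $h$ is a fixed positive multiple of $N^{-1/(p+4)}$.

Using dots for the gradient and Hessian, the usual bias and variance constants are
$$B(x)=\Big\{\frac{\operatorname{tr}\ddot\mu(x)}2+\frac{\dot\mu(x)^\top\dot f(x)}{f(x)}\Big\}\int u^2K(u)du,\qquad V(x)=\frac{\sigma^2}{f(x)}\Big\{\int K^2(u)du\Big\}^p .$$

**Theorem 2.** *Assume (C1)–(C3), and fix $x\in(0,1)^p$ with $f(x)>0$. Build the SGPA estimator with $\beta=2$, $q\le p$ and $r^{\gamma_q}=o(h^2)$. Then $\sqrt{Nh^p}\{\hat\mu_{\rm SGPA}(x)-\hat\mu(x)\}\to_p0$. Consequently,*
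$$\sqrt{Nh^p}\big\{\hat\mu_{\rm SGPA}(x)-\mu(x)-B(x)h^2\big\}\to_d\mathcal N\big(0,V(x)\big).$$

This is proved in Appendix A.2. Thus $q$ look-ups match the global estimator once the number of grid points satisfies $G\gg N^{2p/\{(p+4)\gamma_q\}}$. By (2), the conclusion holds for every allocation of the data to the machines.

### 2.4 Minimax Optimality

The exponent (3) comes from one particular construction that caches only function values. We now show that it cannot be improved. For this we use a standard setting for minimax theory.

- **(C4)** (Design and Noise) The density $f$ is bounded away from $0$ and $\infty$ on $[0,1]^p$, and $\varepsilon$ is normal.

Under (C4), the minimax root mean integrated squared error over $\mathcal H^\beta$ among all estimators has order $N^{-\beta/(2\beta+p)}$ (Stone, 1982; Yang and Barron, 1999).

**Theorem 3.** *Assume (C4) and $1<\beta\le2$. Define $\gamma_q$ by (3) for $1\le q\le p$, and put $\gamma_q=\beta$ for $q>p$. Then, uniformly in $N,G\ge1$,*
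$$\mathcal R_\beta(N,G,q)\asymp N^{-\beta/(2\beta+p)}+G^{-\gamma_q/p}.$$
*For $q\le p$, the rate is attained by applying the SGPA rule to a rate optimal estimator with values in $\mathcal H^\beta$.*

Appendix A.3 gives the proof, which rests on the following idea. Consider a group of queries that share $t$ cache entries and otherwise spread their look-ups widely. We show that most such groups must lie close to a few flats of dimension less than $t$. Otherwise, a small random part of the cache would determine more independent features of $\mu$ than it has entries. Comparing the volume of a group with the volume available near these flats gives the recursion behind (3).

For $\beta=2$, the theorem shows that the unrestricted minimax rate is attainable if and only if
$$G\gtrsim N^{2p/\{(p+4)\gamma_q\}}. \tag{4}$$
In this case every factor of $\pi_0$ is at most $1/2$. Hence $\gamma_q\ge2-2^{1-q}$ for all $p$, and each additional look-up at least halves the gap to full linear interpolation.

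## 3 Some Extensions

The lower bound method also applies to smoother mean functions and to a more restrictive read-out.

### 3.1 Higher Order Smoothness

Let $D=\binom{p+\nu}{p}$ be the dimension of the space of polynomials of degree at most $\nu$. Piecewise polynomial methods read $D$ values per query. The next result shows that a cache of minimal order cannot manage with fewer.

**Theorem 4.** *Assume (C4) and $\beta>1$.*

*(a) If $q\ge D$, then $\mathcal R_\beta(N,G,q)\asymp N^{-\beta/(2\beta+p)}+G^{-\beta/p}$.*

*(b) If $1\le q<D$, then $\mathcal R_\beta(N,G,q)\ge cG^{-\beta(1-\Lambda^{-q})/p}$, where $\Lambda=1+pq\nu/(\beta-\nu)$.*

See Appendix A.4 for the proof. A cache of size $O(N^{p/(2\beta+p)})$ can therefore attain the minimax rate if and only if $q\ge D$. The threshold equals $\nu+1$ when $p=1$, and $p+1$ when $\nu=1$. These are the two look-up counts of Gao et al. (2024).

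### 3.2 Prediction by Additions Only

Hardware implementations often avoid multiplication and simply add the entries they read. Let $\mathcal R^+_\beta(N,G,q)$ be the minimax risk when the weights in (1) are restricted to $\{0,1\}$.

**Theorem 5.** *Assume (C4) and $1<\beta\le2$. For all $p,q\ge1$,*
$$\mathcal R^+_\beta(N,G,q)\asymp N^{-\beta/(2\beta+p)}+G^{-\gamma_q^+/p},\qquad\gamma_q^+=\beta\{1-(1-1/\beta)^q\}.$$

The proof is in Appendix A.5. The upper bound is the known multipartite construction (de Dinechin and Tisserand, 2005) with balanced table sizes. The lower bound is the new part. For example, the order $3/2$ of bipartite tables is optimal on $\mathcal H^2$ among all sums of two entries. Since $\gamma_q\to\gamma_q^+$ as $p\to\infty$, real weights help most in low dimensions.

## 4 Numerical Illustration

Table 1 evaluates (3) and (4) for $\beta=2$. Its entries are computed from these formulas, not simulated. For $p=10$, a single look-up requires a cache much larger than the data set. Four look-ups reduce the exponent from $1.429$ to $0.747$, and the remaining seven reduce it only to $0.714$.

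**Table 1.** The order $\gamma_q$ and, in parentheses, the exponent of $N$ in (4).

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=p+1$ |
|---|---|---|---|---|---|
| $p=2$ | 1 (0.667) | 1.667 (0.400) | 2 (0.333) | 2 (0.333) | 2 (0.333) |
| $p=5$ | 1 (1.111) | 1.556 (0.714) | 1.833 (0.606) | 1.952 (0.569) | 2 (0.556) |
| $p=10$ | 1 (1.429) | 1.526 (0.936) | 1.789 (0.798) | 1.913 (0.747) | 2 (0.714) |

## 5 Concluding Remarks

We have determined the trade-off between sample size, cache size and number of look-ups for smoothness $1<\beta\le2$. Fitted values on suitable grids suffice to attain it. For higher smoothness, we have found the exact number of look-ups at which the storage penalty disappears.

Three problems remain open. First, for $\beta>2$ and $q<D$, we do not claim that the exponent in Theorem 4(b) is sharp. Second, our constants depend on $p$ and $q$, and we have not studied the cache sizes at which SGPA becomes useful in practice. Last, we do not know whether the ordinary cubic grid alone can attain $\gamma_q$.

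# Appendix

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Write $\gamma=\gamma_q$, and put $d_i=r^\gamma R_i^{-\alpha}$ for $1\le i\le q$. Definition (3) gives $\beta\pi_0=\alpha\pi_1$ and $\alpha(\pi_{i+1}-\pi_i)=p\pi_i/(p-i)$. Hence
$$R_0^\beta=r^\gamma,\qquad d_1=r,\qquad d_q=r^\gamma,\qquad \frac{d_{i+1}}{d_i}=\frac{s_i}{R_i}=\Big(\frac r{R_i}\Big)^{p/(p-i)}\le1\quad(1\le i<q). \tag{S.1}$$

**Step 1.** We prove the following two statements by induction.

- The residual $e_i$ vanishes at $k_1,\dots,k_{i-1}$, and $|e_i|_\infty\le d_i$.
- The vector $b_i$ vanishes at $k_1,\dots,k_{i-1}$, equals $1$ at $k_i$, and satisfies $|b_i|_\infty\le2$.

The statement for $e_1$ is clear. Suppose they hold for $e_i$ and $b_1,\dots,b_{i-1}$. Then $|t_i|\le d_i$, $e_i=t_iu_i$ and $|u_i|_\infty=1$. Restricted to the coordinates $k_1,\dots,k_i$, the vectors $b_1,\dots,b_{i-1},u_i$ form a triangular matrix with unit diagonal. So the $c_{il}$ can be chosen as required.

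The vector $z_i-y_i$ vanishes at $k_1,\dots,k_i$ and has maximum norm at most $s_i\le R_i$. This gives the statement for $b_i$. Also $e_{i+1}=-t_i(z_i-y_i)/c_{ii}$ vanishes at these coordinates, and $|e_{i+1}|_\infty\le d_is_i/R_i=d_{i+1}$.

**Step 2.** By construction $z_i-z_0=\sum_{l\le i}c_{il}b_l$, so $|z_i-z_0|_\infty\le2(i+1)R_i$. All points used therefore lie in a fixed box. Since $R_i^is_i^{p-i}=r^p$, this box contains at most $Cr^{-p}$ points of each $\mathcal G_i$.

The triangular system gives $|a_l|R_l\le d_l+\sum_{i>l}|a_i|R_i$. As the $d_l$ are nonincreasing, downward induction yields $|a_l|R_l\le2^qd_l$. In particular $|a_l|\le2^qr/R_1=2^qr^{\pi_1}$.

**Step 3.** We have $\sum_{i\ge1}a_i(z_i-z_0)=\sum_lt_lb_l=x-z_0-e_q$. Taylor's formula at $z_0$ now gives
$$\Big|\sum_ia_i\mu(z_i)-\mu(x)\Big|\le C\Big(|e_q|_\infty+r^\beta+\sum_{i\ge1}|a_i|R_i^\beta\Big)\le C\Big(d_q+r^\beta+\sum_{i\ge1}d_iR_i^\alpha\Big)\le Cr^\gamma .\qquad\square$$

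### A.2 Proof of Theorem 2

Put $\Delta(z)=\hat\mu(z)-\mu(z)$ and $\hat f(z)=N^{-1}\sum_i\mathbf K_h(X_i-z)$. When $\hat f(z)>0$ we have $\Delta(z)=\{U(z)+W(z)\}/\hat f(z)$, where
$$U(z)=\frac1N\sum_i\mathbf K_h(X_i-z)\{\mu(X_i)-\mu(z)\},\qquad W(z)=\frac1N\sum_i\mathbf K_h(X_i-z)\varepsilon_i .$$
Recall that $(Nh^p)^{-1}\asymp h^4$, and let $z=z_N\to x$ be nonrandom. Then $\hat f(z)\to_pf(x)$. Taylor's formula and the symmetry of $K$ give $EU(z)=f(x)B(x)h^2+o(h^2)$. Also $\operatorname{var}U(z)=O(h^6)$ and $EW^2(z)=O(h^4)$. Thus
$$\Delta(z)=B(x)h^2+W(z)/f(x)+o_p(h^2)=O_p(h^2). \tag{S.2}$$
Since $r^2\le r^{\gamma_q}=o(h^2)$, we have $r=o(h)$. Since $\pi_{q-1}<1$, Theorem 1 shows that every $z_i$ tends to $x$. Now write
$$\hat\mu_{\rm SGPA}(x)-\hat\mu(x)=\Big\{\sum_ia_i\mu(z_i)-\mu(x)\Big\}+\sum_{i\ge1}a_i\{\Delta(z_i)-\Delta(z_0)\}+\{\Delta(z_0)-\Delta(x)\}.$$
Near $x$, the function $\mu$ agrees with a multiple of an element of $\mathcal H^2$. So the first term is $O(r^{\gamma_q})=o(h^2)$. The second is $o_p(h^2)$ by (S.2), because $a_i\to0$. For the third, the continuity of $K$ and $|z_0-x|_\infty=o(h)$ give
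$$E\{W(z_0)-W(x)\}^2\le\frac C{Nh^p}\int\Big\{\mathbf K_1\Big(u+\frac{x-z_0}h\Big)-\mathbf K_1(u)\Big\}^2du=o(h^4).$$
By (S.2), the third term is also $o_p(h^2)$. The normal limit follows from (S.2) at $z=x$ and Lindeberg's theorem for $W(x)$. $\square$

### A.3 Proof of Theorem 3

For a weight map as in (1), define
$$\operatorname{err}(w)=\sup_{\mu\in\mathcal H^\beta}\ \min_{\theta\in\mathbb R^G}\|\mu-w^\top\theta\|.$$
The minimum is attained, because the square integrable functions of the form $w^\top\theta$ form a finite-dimensional space. Steps 1 and 2 hold for every $\beta>1$.

**Step 1 (reduction to approximation).** We claim that, uniformly in $w$,
$$\inf_{\hat\theta}\sup_{\mu\in\mathcal H^\beta}\big(E\|w^\top\hat\theta-\mu\|^2\big)^{1/2}\asymp N^{-\beta/(2\beta+p)}+\operatorname{err}(w). \tag{S.3}$$
The left side is at least $\operatorname{err}(w)$, and at least the unrestricted minimax risk. Conversely, take a rate optimal estimator and replace it by its nearest point $\tilde\mu$ in a finite $N^{-1}$-net of $(\mathcal H^\beta,\|\cdot\|)$. Then $\tilde\mu\in\mathcal H^\beta$ is still rate optimal. Let $\hat\theta$ be the best coefficient vector for $\tilde\mu$, and apply the triangle inequality.

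For $q\le p$, we may instead cache the values of $\tilde\mu$ at the grid points of Theorem 1, with $r=(C/G)^{1/p}$. This proves the upper bound for $G\ge C$. For smaller $G$, take $w=0$.

**Step 2 (many look-ups).** Choose $n$ with $2G\le n\le CG$. Take $n$ disjointly supported translates $\phi_1,\dots,\phi_n$ of a smooth bump of width $cn^{-1/p}$ and height $cn^{-\beta/p}$, so that every signed sum lies in $\mathcal H^\beta$. For random signs, the mean squared distance of this sum from any space of dimension at most $G$ is at least $(n-G)\|\phi_1\|^2$. This gives the classical bound $\operatorname{err}(w)\ge cG^{-\beta/p}$ for every $w$.

If $q\ge D$, piecewise Taylor polynomials on a cubic partition attain this order. For $\beta\le2$ we have $D=p+1$, so the case $q>p$ is settled.

**Step 3 (choice of scales).** Let $q\le p$, $r=G^{-1/p}$ and $\gamma=\gamma_q$. Write $\epsilon=\operatorname{err}(w)=\lambda r^\gamma$. We must show that $\lambda\ge c$, so we may assume that $\lambda$ is below a small constant.

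Let $\rho_0$ be the dyadic number in $[R_0,2R_0)$, and put $\rho_k=2^k\rho_0$ up to $\rho_n=1$. Define
$$\omega(\rho)=(q+1)2^{p+7}\Big\{1+\min_{0\le i\le q}|\log_2(\rho/R_i)|\Big\}^2 .$$
Then $\sum_k1/\omega(\rho_k)\le2^{-p-5}$, $\omega(\rho/2)\le4\omega(\rho)$ and $\omega(\rho_0)\le C$. Apply Lemma S.2 with $\omega_k=\omega(\rho_k)$. By (S.1), $\delta_0\le C\lambda<1$, so $T_0\ne\emptyset$.

For $1\le l\le q$, let $\tau_l$ be the smallest $\rho_k$ with $|T_k|>l$, and let $\tau_l=2$ if there is none. Then $\tau_1\le\dots\le\tau_q=2=2R_q$. Let $i$ be the smallest index with $\tau_i\ge2R_i$. Put $\zeta_l=\tau_l/R_l$ and $\bar\omega_l=\omega(\tau_l)$, so that
$$\zeta_l<2\ \ (l<i),\qquad\zeta_i\ge2,\qquad\bar\omega_l\le C(1+|\log_2\zeta_l|)^2. \tag{S.4}$$
Since $\tau_i\ge2R_0>\rho_0$, there is a $k$ with $\rho_k=\tau_i/2$. For this $k$ we have $|T_k|\le i$. We bound the volume of $A_k$ from both sides.

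**Step 4 (lower bound on the volume).** List the elements of $T_k$ in order of appearance. The first appears at scale $\rho_0$, and the $(l+1)$-th at scale $\tau_l$. All the $\kappa$'s are at least $1$, so Lemma S.2(a) gives
$$\operatorname{vol}(A_k)\ge c\,r^p\prod_{l<i}\bar\omega_l^{-q-2}(r/\tau_l)^p. \tag{S.5}$$

**Step 5 (upper bound on the volume).** Let $l\le i$, and suppose that $\tau_l>\rho_0$. At scale $\tau_l/2$, the index set has at most $l$ elements. We apply Lemma S.2(b) at that scale, together with Lemma S.3(a) and the nesting of the sets. They show that $A_k$ is covered by $C\bar\omega_l$ neighbourhoods of flats of dimension at most $l-1$, each of radius
$$C\lambda\bar\omega_lr^\gamma\tau_l^{-\alpha}=C\lambda\bar\omega_ld_l\zeta_l^{-\alpha}.$$
If $\tau_l=\rho_0$, then $l<i$, and the same statement holds without the factor $\lambda$. Indeed, $A_k$ lies in a cube of side $\rho_0\le4r^\gamma\rho_0^{-\alpha}$.

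Choose one neighbourhood for each $l\le i$, apply Lemma S.3(b) to their intersection, and sum over the choices. Since $\lambda\le1$, we obtain
$$\operatorname{vol}(A_k)\le C\,\bar\omega_i\big(\lambda\bar\omega_id_i\zeta_i^{-\alpha}\big)^{p-i+1}\prod_{l<i}\bar\omega_l^2d_l\zeta_l^{-\alpha}. \tag{S.6}$$

**Step 6 (comparison).** By (S.1) and induction on $i$,
$$r^p\prod_{l<i}(r/R_l)^p=d_1\cdots d_{i-1}d_i^{\,p-i+1}.$$
All powers of $r$ therefore cancel between (S.5) and (S.6). Using $1\le p-i+1\le p$, $\lambda\le1$ and $\zeta_i\ge2$, we are left with
$$1\le C\lambda\,\big(\bar\omega_i^{p+1}\zeta_i^{-\alpha}\big)\prod_{l<i}\big(\bar\omega_l^{q+4}\zeta_l^{\,p-\alpha}\big).$$
Here $\alpha>0$. If the product is nonempty, then $p\ge2$ and $p-\alpha>0$. By (S.4), each bracket is bounded by a constant. Hence $\lambda\ge c$, and (S.3) completes the proof. $\square$

### A.4 Proof of Theorem 4

Part (a) follows from Steps 1 and 2 of Appendix A.3. For part (b), we use the inequality of Brudnyi and Ganzburg (1973). It states that if $P$ is a polynomial of degree at most $\nu$, and $F$ is a subset of positive volume of a convex body $Q\subset\mathbb R^p$, then
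$$\sup_Q|P|\le\{4p\operatorname{vol}(Q)/\operatorname{vol}(F)\}^\nu\sup_F|P|.$$

Let $r=G^{-1/p}$. For $0\le k\le q$, put $\eta_k=\Lambda^{k-q}$, and let $\rho_k$ be the dyadic number in $[r^{1-\eta_k},2r^{1-\eta_k})$. Write $\epsilon=\operatorname{err}(w)=\lambda\rho_0^\beta$. It suffices to prove $\lambda\ge c$, so assume that $\lambda$ is small.

Apply Lemma S.2 with $\omega_k=(q+1)2^{p+5}$. Then $\delta_0<1$, so $1\le|T_0|\le\dots\le|T_q|\le q$. Hence $T_k=T_{k-1}$ for some $k\ge1$. For this $k$,
$$\operatorname{vol}(A_k)\ge c\rho_0^p\kappa_{k-1}^{-q}\ge c\rho_0^p\,r^{pq\eta_{k-1}}.$$
By Lemma S.2(b), a subset $F\subseteq A_k$ of comparable volume lies in a single $(\rho_k,t_k,\delta_k)$-slab. Since $t_k\le q<D$, some unit vector $b\in\mathbb R^D$ is orthogonal to the span defining this slab.

Let $Q_0\subseteq Q$ be the $\rho_0$-cube and the $\rho_k$-cube containing $A_k$. The polynomial $P=b^\top\Phi_{\rho_k}$ on $Q$ satisfies $|P|\le\delta_k=C\lambda(\rho_0/\rho_k)^\beta$ on $F$. Equivalence of norms on polynomials of degree at most $\nu$, followed by the inequality above, gives
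$$c\le\sup_Q|P|\le C\Big(\frac{\rho_k}{\rho_0}\Big)^\nu\sup_{Q_0}|P|\le C\lambda\,r^{(\beta-\nu)(\eta_k-\eta_0)-pq\nu\eta_{k-1}}.$$
The exponent of $r$ is nonnegative, because $\eta_k-\eta_0\ge(\Lambda-1)\eta_{k-1}$. Thus $\lambda\ge c$. $\square$

### A.5 Proof of Theorem 5

By (S.3), it suffices to find the order of the smallest $\operatorname{err}(w)$ over $\{0,1\}$-valued weights. Put $\gamma=\gamma_q^+$, and redefine $\pi_i=(\alpha/\beta)^{q-i}$, $R_i=r^{1-\pi_i}$ and $d_i=r^\gamma R_i^{-\alpha}$. Since $\alpha(\pi_{i+1}-\pi_i)=\pi_i$,
$$R_0^\beta=r^\gamma,\qquad d_q=r^\gamma,\qquad d_i=r\prod_{1\le l<i}(r/R_l). \tag{S.7}$$

**Step 1 (upper bound).** Round $x$ down to $z_0\in r\mathbb Z^p$, and put $e_1=x-z_0$. For $1\le i<q$, round $x$ down to $z_i\in R_i\mathbb Z^p$, round $e_i$ down to $v_i\in d_{i+1}\mathbb Z^p$, and put $e_{i+1}=e_i-v_i$. Then $|e_i|_\infty\le d_i$ and $|v_i|_\infty\le2d_i$.

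The pair $(z_i,v_i)$ takes at most $CR_i^{-p}(d_i/d_{i+1})^p=Cr^{-p}$ values. Cache $\mu(z_0)$ and $\dot\mu(z_i)^\top v_i$ for all possible arguments. The sum of the $q$ entries belonging to $x$ differs from $\mu(x)$ by at most $C(r^\beta+d_q+\sum_id_iR_i^\alpha)\le Cr^\gamma$. Take $r=(C/G)^{1/p}$ as before.

**Step 2 (lower bound).** Steps 3 and 4 of Appendix A.3 apply with the new $R_i$ and $\gamma$, for any $q$. They give (S.4) and (S.5). By Lemma S.2(c), we now have $t_k=1$. Hence $A_k$ is covered by $C\bar\omega_i$ balls of radius $C\lambda\bar\omega_id_i\zeta_i^{-\alpha}$. Comparing their total volume with (S.5), and using (S.7) and (S.4), we get
$$1\le C\lambda\big(\bar\omega_i^{p+1}\zeta_i^{-\alpha}\big)\prod_{l<i}\big(\bar\omega_l^{q+2}\zeta_l^{\,p}\big)\le C\lambda.\qquad\square$$

## B Useful Lemmas and Their Proofs

Fix $\beta>1$ and a weight map $w$ as in (1). Put $r=G^{-1/p}$ and $\epsilon=\operatorname{err}(w)>0$. We use two notions.

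*Slabs.* A dyadic scale is a number $\rho\in\{1,1/2,1/4,\dots\}$. The $\rho$-cubes are the half-open cubes of side $\rho$ that partition $[0,1)^p$. Let $\Phi(u)\in\mathbb R^D$ list the monomials in $u$ of degree at most $\nu$. For $x$ in a $\rho$-cube $Q$ with lower corner $c_Q$, put $\Phi_\rho(x)=\Phi\{(x-c_Q)/\rho\}$. A *$(\rho,t,\delta)$-slab* is a set
$$\big\{x\in Q:\ \operatorname{dist}\big(\Phi_\rho(x),\operatorname{span}\{\Phi_\rho(x_1),\dots,\Phi_\rho(x_t)\}\big)\le\delta\big\},$$
where $Q$ is a $\rho$-cube and $x_1,\dots,x_t\in Q$. Distances are Euclidean, and the span is $\{0\}$ when $t=0$.

*Pieces.* A *piece* is a pair $(A,T)$, where $A\subseteq[0,1)^p$ is Borel and $T\subseteq S(x)$ for all $x\in A$. Its *rank* is the dimension of the span of the vectors $(w_j(x))_{j\in T}$, $x\in A$. The rank is at most $|T|$. Write $A[U]=\{x\in A:U\subseteq S(x)\}$. The piece is *$\kappa$-spread* if
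$$\operatorname{vol}(A[U])\le\kappa^{-|U|}\operatorname{vol}(A)\quad\text{for all }U\subseteq\{1,\dots,G\}\setminus T .$$

**Lemma S.1.** *There is a constant $C_0\ge1$ with the following property. Let $\rho\in[r,1]$ be dyadic, let $\omega\ge1$, and put*
$$\kappa=C_0\omega^{q+2}(\rho/r)^p,\qquad\delta=C_0\omega\epsilon\rho^{-\beta}. \tag{S.8}$$
*Consider finitely many disjoint $\kappa$-spread pieces, each inside a $\rho$-cube. Then there is a Borel set $\mathcal E$ with $\operatorname{vol}(\mathcal E)\le2^{p+2}/\omega$ such that, for each piece $(A,T)$ of rank $t$, the set $A\setminus\mathcal E$ is covered by at most $C_0\omega$ $(\rho,t,\delta)$-slabs.*

*Proof.* Put the pieces of volume zero into $\mathcal E$. Split the $\rho$-cubes into at most $2^p$ classes according to the parities of the coordinates of $c_Q/\rho$. It suffices to treat the pieces in one class $\mathcal Q$, with an exceptional set of volume at most $3/\omega$.

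**Step 1 (test functions).** Let $\psi$ be smooth, equal to $1$ on $[0,1]^p$, and supported in $[-1/4,5/4]^p$. For $\xi=(\xi_Q)_{Q\in\mathcal Q}$ with $\xi_Q\in\{-1,1\}^D$, define
$$\mu_\xi(x)=c_0\rho^\beta\sum_{Q\in\mathcal Q}\xi_Q^\top(\psi\Phi)\Big(\frac{x-c_Q}\rho\Big).$$
The summands have disjoint supports. Hence $\mu_\xi\in\mathcal H^\beta$ for a constant $c_0>0$ independent of $\rho$. Choose $\theta(\xi)$ with $\|\mu_\xi-w^\top\theta(\xi)\|\le\epsilon$.

Let $\mathbb H$ be the $L^2$ space of functions of $\xi$ under the uniform distribution. Regard $m(x):\xi\mapsto\mu_\xi(x)$ and $\theta_j:\xi\mapsto\theta_j(\xi)$ as elements of $\mathbb H$. For $x\in Q\in\mathcal Q$, we have $m(x)=c_0\rho^\beta\xi_Q^\top\Phi_\rho(x)$. By Fubini's theorem and Markov's inequality,
$$\Big\|m(x)-\sum_jw_j(x)\theta_j\Big\|_{\mathbb H}\le\omega\epsilon \tag{S.9}$$
outside a set $\mathcal E_1$ of volume at most $\omega^{-2}\le1/\omega$.

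**Step 2 (covering the thin pieces).** Let $(A,T)$ have rank $t\le q$, and let $P_A$ be the uniform distribution on $A$. Let $\mathcal T_A$ be the set of tuples $(x_0,\dots,x_t)\in(A\setminus\mathcal E_1)^{t+1}$ in which every $\Phi_\rho(x_l)$ is at distance more than $\delta$ from the span of the others. Call the piece *thick* if $P_A^{t+1}(\mathcal T_A)\ge\omega^{-q-1}/2$, and *thin* otherwise.

Suppose the piece is thin, and let $F\subseteq A\setminus\mathcal E_1$ satisfy $P_A(F)\ge1/\omega$. Then at least half of $F^{t+1}$ lies outside $\mathcal T_A$. By symmetry and Fubini's theorem, some $(\rho,t,\delta)$-slab contains a fraction at least $1/(2q+2)$ of $F$.

Start from $F=A\setminus\mathcal E_1$ and remove such slabs repeatedly. After at most $(2q+2)\omega$ removals, the remainder has $P_A$-measure below $1/\omega$. The remainders of all thin pieces have total volume at most $1/\omega$. It remains to show that the thick pieces also have total volume at most $1/\omega$.

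**Step 3 (sampling the cache).** Let $W_0,\dots,W_q$ be independent random subsets of $\{1,\dots,G\}$, each containing every index independently with probability $1/\kappa$. Let $W$ be their union, so that $E|W|\le(q+1)G/\kappa$.

For a thick piece, write $U(x)=S(x)\setminus T$. Call the piece *resolved* if some tuple in $\mathcal T_A$ satisfies $U(x_l)\subseteq W_l$ for all $l$. We bound the probability of this event by the second moment method for spread measures; compare Mossel et al. (2022). Put
$$Z=\int_{\mathcal T_A}\prod_{l=0}^t\kappa^{|U(x_l)|}I\{U(x_l)\subseteq W_l\}\,dP_A^{t+1}.$$
Then $EZ=P_A^{t+1}(\mathcal T_A)$, and $EZ^2$ is the integral of $\prod_l\kappa^{|U(x_l)\cap U(y_l)|}$ over $\mathcal T_A\times\mathcal T_A$. Since the piece is spread, for each $x\in A$ we have
$$\int\kappa^{|U(x)\cap U(y)|}dP_A(y)\le\sum_{U\subseteq U(x)}\kappa^{|U|}P_A(A[U])\le2^q.$$
Thus $EZ^2\le2^{q(q+1)}EZ$. The piece is therefore resolved with probability at least
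$$(EZ)^2/EZ^2\ge2^{-q(q+1)-1}\omega^{-q-1}.$$

**Step 4 (counting dimensions).** Suppose the thick pieces have total volume above $1/\omega$. Then we can select at least $\rho^{-p}/\omega$ of them in distinct cubes. Let $n'$ be the number of selected pieces that are resolved. By Step 3,
$$En'\ge2^{-q(q+1)-1}\omega^{-q-2}\rho^{-p}. \tag{S.10}$$

Take a resolved piece in a cube $Q$, with witnessing tuple $(x_0,\dots,x_t)$. Its rank is $t$, so there are numbers $\chi_l$ with $\max_l|\chi_l|=1$ and $\sum_l\chi_lw_j(x_l)=0$ for every $j\in T$. Put $v_Q=\sum_l\chi_lm(x_l)$. Since the tuple lies in $\mathcal T_A$,
$$\|v_Q\|_{\mathbb H}=c_0\rho^\beta\Big|\sum_l\chi_l\Phi_\rho(x_l)\Big|>c_0\rho^\beta\delta=c_0C_0\omega\epsilon .$$
The entries in $T$ cancel in this combination, and all other entries read by the $x_l$ belong to $W$. By (S.9), $v_Q$ is therefore within $(q+1)\omega\epsilon$ of $\mathbb H_W=\operatorname{span}\{\theta_j:j\in W\}$. If $C_0\ge2(q+1)/c_0$, the projection of $v_Q/\|v_Q\|_{\mathbb H}$ onto $\mathbb H_W$ has squared norm at least $3/4$.

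Each $v_Q$ is linear in its own sign vector $\xi_Q$, so the $v_Q$ are orthogonal. The squared projections of an orthonormal system sum to at most $\dim\mathbb H_W\le|W|$. Hence $n'\le2|W|$, and
$$En'\le2(q+1)G/\kappa=2(q+1)C_0^{-1}\omega^{-q-2}\rho^{-p}.$$
For a large enough constant $C_0$, this contradicts (S.10). $\square$

**Lemma S.2.** *Let $r\le\rho_0\le\dots\le\rho_n\le1$ be dyadic. Let $\omega_k\ge1$ satisfy $\sum_{k=0}^n1/\omega_k\le2^{-p-5}$, and define $\kappa_k,\delta_k$ by (S.8). Then there are Borel sets $A_0\supseteq\dots\supseteq A_n$ inside one $\rho_0$-cube, index sets $\emptyset=T_{-1}\subseteq T_0\subseteq\dots\subseteq T_n$, and integers $0\le t_k\le|T_k|\le q$ with the following properties.*

*(a) We have $\operatorname{vol}(A_k)\ge c\rho_0^p\prod_{l=0}^k\kappa_l^{-|T_l\setminus T_{l-1}|}$, where $c>0$ depends only on $q$.*

*(b) The set $A_k$ is covered by at most $C_0\omega_k$ $(\rho_k,t_k,\delta_k)$-slabs.*

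*(c) If $\delta_0<1$, then $T_0\neq\emptyset$ and every $t_k\ge1$. If also the weights lie in $\{0,1\}$, then every $t_k=1$.*

*Proof.* **Step 1 (nested partitions).** Start with the pieces $(Q,\emptyset)$, where $Q$ runs over the $\rho_0$-cubes. These form generation $0$. At stage $k=0,\dots,n$, repeat the following operation for as long as possible. Find a piece $(A,T)$ and a nonempty $U$ disjoint from $T$ with
$$\operatorname{vol}(A[U])>\kappa_k^{-|U|}\operatorname{vol}(A).$$
Create a *child* $(A[U],T\cup U)$, and shrink the parent to $(A\setminus A[U],T)$. The parent keeps its identity. The *initial set* of a piece is its set at the time of creation.

A child has positive volume, so its index set has at most $q$ elements. Hence there are at most $q+1$ generations. A piece can use each $U$ only once, so every stage ends. Stage $k$ ends with a finite partition $\mathcal P_k$ into $\kappa_k$-spread pieces, and these partitions are nested.

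Apply Lemma S.1 to each $\mathcal P_k$ at scale $\rho_k$, and let $\mathcal E$ be the union of the exceptional sets. Then $\operatorname{vol}(\mathcal E)\le1/8$.

**Step 2 (choice of a point).** Put $\eta=1/(4q+4)$. For each piece, record its set at the first moment, if any, when its volume falls below $\eta$ times its initial volume. Let $F_1$ be the union of the recorded sets. Initial sets within one generation are disjoint, so $\operatorname{vol}(F_1)\le(q+1)\eta=1/4$.

Let $F_2$ be the union of all sets $A$ in $\mathcal P_0,\dots,\mathcal P_n$ with $\operatorname{vol}(A\cap\mathcal E)>\operatorname{vol}(A)/2$. The maximal such sets are disjoint, so $\operatorname{vol}(F_2)\le1/4$.

Fix $x\in[0,1)^p\setminus(F_1\cup F_2)$. Let $(A_k',T_k)$ be the piece of $\mathcal P_k$ containing $x$, let $t_k$ be its rank, and put $A_k=A_k'\setminus\mathcal E$.

**Step 3 (verification).** Since $x\notin F_1$, a piece keeps at least a fraction $\eta$ of its initial volume for as long as it contains $x$. When $x$ passes to a child at stage $l$, the child receives at least a fraction $\kappa_l^{-|U|}$ of the parent's current volume. This happens at most $q$ times. Since $x\notin F_2$, removing $\mathcal E$ loses at most half of $A_k'$. This proves (a) with $c=\eta^{q+1}/2$.

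Part (b) is the conclusion of Lemma S.1.

For (c), note that $\Phi$ contains the constant monomial. A $(\rho_0,0,\delta_0)$-slab is therefore empty when $\delta_0<1$. By (a) and (b), $t_0\ge1$, and so $T_0\ne\emptyset$. The vectors $(w_j(y))_{j\in T_k}$, $y\in A_k'$, are then nonzero, which gives $t_k\ge1$. For weights in $\{0,1\}$ they all equal $(1,\dots,1)$, which gives $t_k=1$. $\square$

**Lemma S.3.** *(a) If $\nu=1$ and $t\ge1$, a $(\rho,t,\delta)$-slab lies within distance $(1+\sqrt p)\rho\delta$ of an affine subspace of dimension at most $t-1$.*

*(b) Let $1\le i\le p$, and let $F\subset\mathbb R^p$ be closed and convex. Suppose that, for each $1\le l\le i$, the set $F$ lies within distance $g_l$ of an affine subspace of dimension at most $l-1$. Then $\operatorname{vol}(F)\le Cg_1\cdots g_{i-1}g_i^{\,p-i+1}$.*

*Proof.* (a) Let $u,u_1,\dots,u_t\in[0,1]^p$ be the rescaled coordinates of a point in the slab and of $x_1,\dots,x_t$. Then $(1,u)=\sum_l\chi_l(1,u_l)+(v_0,v)$, where $|(v_0,v)|\le\delta$. The point $\sum_l\chi_lu_l+v_0u_1$ lies in the affine hull of the $u_l$. Its distance from $u$ is $|v-v_0u_1|\le(1+\sqrt p)\delta$. Rescaling by $\rho$ gives the claim.

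(b) The condition for $l=1$ makes $F$ bounded, and we may assume $\operatorname{vol}(F)>0$. By John (1948), $F$ contains an ellipsoid whose dilation by the factor $p$ about its centre contains $F$. If its semi-axes are $m_1\ge\dots\ge m_p$, then $\operatorname{vol}(F)\le Cm_1\cdots m_p$.

The span of the first $l$ axes contains a unit vector orthogonal to the $l$-th affine subspace. The ellipsoid contains a segment of length $2m_l$ in that direction, so $m_l\le g_l$. Finally, $m_l\le m_i\le g_i$ for $l>i$. $\square$
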